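\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\conv}{conv}
\newcommand{\rk}{\mathrm{rk}_{+}}
\newcommand{\ark}{\widetilde{\mathrm{rk}}_{+}}

\begin{document}

\title{The Optimal Size of Compact LPs for MNL-Bandits under Inventory Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A retailer who learns a Multinomial Logit (MNL) choice model under inventory constraints can plan assortments with an optimistic linear program (LP) that gives each displayed product an exploration bonus. This LP has one variable per assortment. Zhang, Yang, Wu and Zhang (2022) reduced it to an equivalent LP of size $O(N^2)$, where $N$ is the number of products. We prove that their reduction is optimal: in the worst case, the smallest equivalent LP has between $N^2/2-O(N)$ and $N^2+N$ inequalities, although $2N$ suffice without bonuses. Quadratic size is already necessary for preferences in $[1/R,R]$ with $R=N^{1/3}$, and size $\Omega(N^{3/2})$ is necessary for every preference vector. The dependence on $R$ is real. For preferences with polylogarithmic bit length, we construct exact formulations of subquadratic size when $R\le N^{1/4-\Omega(1)}$, and of size $O(N^{1.619})$ when $R$ is bounded. Finally, a cardinality constraint on assortments can force size $2^{\Omega(N/\log N)}$.
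\end{abstract}

\section{Introduction}
A retailer with limited inventory usually has to mix several assortments over the sales horizon. The best mixture solves a linear program with one variable for each of the $2^N$ assortments. Under a known {\it Multinomial Logit (MNL) choice model}, this LP collapses to one with $2N$ inequalities besides the resource constraints \citep{gallego}.

When the model has to be learned, UCB-like policies solve an optimistic version of this LP in every epoch. A product now earns a bonus whenever it is displayed, whether or not it is sold. The LP must therefore track both sales and displays, and the linear-size reduction no longer applies. To make their policy for inventory and limited switches constraints efficient, \citet{zhang} showed that their UCB-LP is equivalent to a Compact LP with a variable for each pair of products.

In this paper, we ask how far that reduction can be improved. There is a good reason to expect an improvement. The pair variables serve only to compare the products with each other, and in the well-known case of the permutahedron a sorting network replaces all pairwise comparisons by $O(N\log N)$ inequalities \citep{goemans}. We show that no such formulation exists for the UCB-LP. Quadratic size is unavoidable in general, and near-linear size is impossible even when all preferences are equal. We also show that a polynomial saving is possible when the preferences are comparable.

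\subsection{Literature Review}
Our question comes from online assortment optimization, and our tools come from the theory of extended formulations.

\textbf{Online assortment optimization.} \citet{cheung} introduced an exponential-size LP with exploration bonuses for MNL-bandits with resource and cardinality constraints. \citet{zhang} use a close variant without the cardinality constraint, and their Compact LP is the smallest formulation of it that we know. \citet{aznag} avoid additive bonuses and solve a different optimistic LP. Regret under few switches is studied by \citet{dong} for MNL-bandits and by \citet{simchi} for bandits with knapsacks. Our results concern the size of the LP and are not bounds on regret or running time.

\textbf{Compact LPs for choice models.} The Compact LP follows the quadratic-size formulation of \citet{cao} for a mixture of MNL and independent demand. We reuse the recovery of nested assortments found in both papers. \citet{he} relate the convex hull of choice probabilities and assortment indicators to the Boolean quadric polytope, and explain its NP-hardness by a reduction from subset sum. The UCB-LP uses only one side of this hull, which is why it is tractable. Our bound for cardinality constraints adapts their subset sum idea.

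\textbf{Extended formulations.} \citet{yannakakis} characterized the size of formulations by the nonnegative rank of a slack matrix. The standard combinatorial lower bounds use only the zero pattern of this matrix \citep{fiorini}. They cannot prove our quadratic bound, because the pattern is the same for all preference vectors, including those that have subquadratic formulations. \citet{brugger} discusses a similar obstacle for completion time polytopes. Our Cauchy--Schwarz estimates are of the cut-and-paste type used by \citet{braun}. Our construction builds on \citet{goemans}. Our exponential bound is a reduction to the theorem of \citet{goos}, in the manner of \citet{pokutta}.

\subsection{Our contributions}
\begin{itemize}
\item We prove that the Compact LP has optimal order of size, and determine the worst-case minimum size up to a factor $2+o(1)$. We know of no earlier lower bound for this problem.
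\item We prove a lower bound for every individual preference vector. It is $\Omega(N^{3/2})$ for equal preferences and grows with their spread until it reaches $\Omega(N^2)$.
\item We construct an exact formulation of size $\tilde O(N^{(1+\sqrt5)/2})$ for preferences with bounded ratio and polylogarithmic bit length.
\item We show that no polynomial-size formulation exists once a cardinality constraint is added, even if the preferences are nearly equal.
\end{itemize}

\section{Problem Formulation}
Let $\mathcal N=\{1,\dots,N\}$ be the set of products, with $N\ge2$, and let $v\in\mathbb R^N_{>0}$ be the estimated preference vector. For an assortment $S$ we write $v(S)=\sum_{j\in S}v_j$ and $s_i=\mathbb I[i\in S]$. Product $i$ is purchased with probability $\varphi(i,S\mid v)=s_iv_i/(1+v(S))$. Given bonuses $\varepsilon_i\ge0$, its upper and lower confidence bounds are
\[
u_i(S)=\varphi(i,S\mid v)+\varepsilon_is_i,\qquad
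w_i(S)=\varphi(i,S\mid v)-\varepsilon_is_i .
\]
Product $i$ has revenue $r(i)\in[0,1]$ and uses $a(i,k)\in[0,1]$ units of resource $k\in\{1,\dots,K\}$. The budget per period is $c(k)>0$, into which we absorb the safety factor of \citet{zhang}. Their UCB-LP is
\begin{equation}\label{eq:ucb}
\begin{aligned}
\max\ &\sum_{S\in\mathcal S}y(S)\sum_i r(i)u_i(S)\\
\text{s.t. }&\sum_{S\in\mathcal S}y(S)\sum_i a(i,k)w_i(S)\le c(k)\quad\forall k,\qquad
\sum_{S\in\mathcal S}y(S)=1,\quad y\ge0 .
\end{aligned}
\end{equation}
The family $\mathcal S$ always contains the empty assortment. Unless stated otherwise, it consists of all subsets of $\mathcal N$.

\textbf{Formulations.} A \emph{formulation of size $m$} is a polyhedron $Q$, given by $m$ linear inequalities and any number of equations, together with affine maps $\hat u,\hat w:Q\to\mathbb R^N$ such that
\begin{equation}\label{eq:form}
\max\Big\{\sum_i r(i)\hat u_i(\xi)\ :\ \xi\in Q,\ \ \sum_i a(i,k)\hat w_i(\xi)\le c(k)\ \ \forall k\Big\}
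\end{equation}
has the same optimal value as \eqref{eq:ucb} for all $K,r,a,c$. We write $\size(v,\varepsilon)$ for the least such $m$. The Compact LP is a formulation in this sense. The definition allows any number of variables and arbitrary real coefficients, and $Q,\hat u,\hat w$ may depend on $\mathcal S$, $v$ and $\varepsilon$ in any way.

\textbf{Bonuses.} Our upper bounds hold for all bonuses. Our lower bounds hold for every bonus vector that satisfies the following assumption.

\begin{assumption}\label{as:small}
For some $R\ge1$, we have $v\in[1/R,R]^N$ and $0<\varepsilon_i\le(3NR)^{-8}$ for all $i$.
\end{assumption}

The bonuses of \citet{zhang} are this small once each product has been displayed a number of times that is polynomial in $N$ and $R$, up to logarithmic factors. Any reduction that works for all bonuses, as theirs does, must cover this case.

\section{Sizes of LP Formulations}
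We begin with a lower bound that applies to every preference vector.

\begin{theorem}[Lower bound]\label{th:lower}
Let $N\ge8$ and $n=\lfloor N/8\rfloor$. Let $\kappa\ge1$ be the ratio of the $2n$-th largest entry of $v$ to its $2n$-th smallest entry. Under Assumption~\ref{as:small},
\[
\size(v,\varepsilon)\ \ge\ \frac n{120}\Big\lfloor\min\{n,\ \kappa^{3/4}\sqrt n\}\Big\rfloor-3N .
\]
\end{theorem}

In particular, the size is always $\Omega(N^{3/2})$. If half of the preferences equal $1/R$ and the others equal $R$, then $\kappa=R^2$ and the size is $\Omega(\min\{N^2,(NR)^{3/2}\})$. This is quadratic for $R\ge N^{1/3}$. With widely separated preferences, we can also determine the constant up to a factor of two.

\begin{theorem}[Worst-case size]\label{th:worst}
For all $v$ and $\varepsilon$, we have $\size(v,\varepsilon)\le N^2+N$. If $v_j=N^{-4j}$ for all $j$ and Assumption~\ref{as:small} holds, then $\size(v,\varepsilon)\ge\binom N2-3N$.
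\end{theorem}

Next, we show that the quadratic bound can be beaten when $R$ is small. Let $\gamma=(1+\sqrt5)/2<1.619$.

\begin{theorem}[Subquadratic formulation]\label{th:upper}
Suppose that $v\in[1/R,R]^N$ is proportional to a vector of positive integers smaller than $2^d$. For every $\varepsilon\ge0$,
\[
\size(v,\varepsilon)=O\Big(d\,N^2\,(R^4/N)^{2-\gamma}\,(\log N)^{O(1)}\Big),
\]
with absolute implied constants. For bounded $R$, this is $\tilde O(dN^\gamma)$.
\end{theorem}

Finally, we consider a limit on the number of displayed products, as in \citet{cheung}.

\begin{theorem}[Cardinality constraint]\label{th:card}
Let $\mathcal S=\{S:|S|\le N/2\}$ and $R>1$. For infinitely many $N$, there is $v\in[1,R]^N$ such that $\size(v,\varepsilon)\ge2^{\Omega(N/\log N)}$ whenever Assumption~\ref{as:small} holds.
\end{theorem}

\section{Size Analysis}
This section states the main steps. The full proofs are in the appendices.

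We first turn the equality of optimal values into a geometric statement. The extension complexity $\xc(\mathcal P)$ of a polyhedron $\mathcal P$ is the least number of inequalities of a polyhedron that has $\mathcal P$ as an affine image. Define
\[
\mathcal P=\conv\{(u(S),w(S)):S\in\mathcal S\}+\mathcal C,\qquad
\mathcal C=\{(u,w):u\le0,\ w\ge0\}.
\]

\begin{lemma}[From values to extensions]\label{lem:ext}
For any family $\mathcal S$, under Assumption~\ref{as:small}, we have $\xc(\mathcal P)\le\size(v,\varepsilon)+3N$.
\end{lemma}

Next, we define a matrix $F$. It has a row for each pair $(i,B)$ with $B\subseteq\mathcal N\setminus\{i\}$, a column for each $S\subseteq\mathcal N$, and entries
\begin{equation}\label{eq:F}
F(i,B;S)=\sum_{j\in B}v_js_i(1-s_j)+\sum_{j\notin B}v_j(1-s_i)s_j
=\begin{cases}v(B\setminus S)&\text{if }i\in S,\\ v(S\setminus B)&\text{if }i\notin S.\end{cases}
\end{equation}
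The nonnegative rank $\rk(G)$ is the least number of nonnegative rank-one matrices that sum to $G$. Let $\ark(F)$ be the least value of $\rk(G)$ over matrices with $F/2\le G\le F$ entrywise. By \eqref{eq:F}, we have $\ark(F)\le\rk(F)\le N(N-1)$.

\begin{lemma}[Slack matrix]\label{lem:slack}
(a) For every $\varepsilon\ge0$, $\size(v,\varepsilon)\le\rk(F)+2N$.
(b) Under Assumption~\ref{as:small}, $\size(v,\varepsilon)\ge\ark(F)-3N$.
\end{lemma}

The following lemma is the core of the lower bound.

\begin{lemma}[Light products and heavy blocks]\label{lem:block}
Let $1\le M\le n$ be integers. Suppose that $I,J_1,\dots,J_M\subseteq\mathcal N$ are disjoint, $|I|=2n$, and $v(J_b)\ge(nM)^{1/3}v_i$ for all $b$ and all $i\in I$. Then $\ark(F)\ge nM/120$.
\end{lemma}

We now turn to the upper bound. A \emph{dictionary} is a finite set of nonnegative functions on a common domain. It \emph{certifies} every nonnegative combination of its members. Thus $\rk(F)$ is the least size of a dictionary of functions of $S$ that certifies all rows of $F$.

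A \emph{bit} is a function with values in $\{0,1\}$. A \emph{counter with range $M$} is a function with values in $\{0,\dots,M\}$. A row $(i,B)$ singles out the bit $s_i$ and labels every other bit $s_j$ as \emph{high} if $j\in B$ and as \emph{low} otherwise. More generally, given a distinguished bit $s_i$ and a labelled bit $z$, we put
\[
\inv(z)=s_i(1-z)\ \text{ if $z$ is high},\qquad \inv(z)=(1-s_i)z\ \text{ if $z$ is low}.
\]
Note that $\inv(s_i)=0$ with either label. For a list $Y$ of bits, a sublist $H$, a counter $\nu$ and an integer $b$, define
\[
f_Y=\sum_{z\in Y}\inv(z),\qquad \nu_Y=\sum_{z\in Y}z,\qquad \mu_Y(H)=\min\{\nu_Y,|H|\}-\nu_H,
\]
\[
g(\nu,b)=s_i(b-\nu)_++(1-s_i)(\nu-b)_+ .
\]
If $H$ consists of the high bits of $Y$, then
\begin{equation}\label{eq:split}
f_Y=\mu_Y(H)+g(\nu_Y,|H|).
\end{equation}
Indeed, both sides equal $|H|-\nu_H$ when $s_i=1$ and $\nu_Y-\nu_H$ when $s_i=0$. If $s_i$ belongs to $Y$, the identity holds whether or not we put it in $H$.

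A sorting network certifies the first term of \eqref{eq:split} cheaply (Lemma~\ref{lem:sort}). The second term is the expensive one, because each of the $N$ products is compared with each of $N$ thresholds. We certify it together with a part of $f$, which leaves room to share comparisons among products.

Let $C(n)$ be the least size of a dictionary of functions of $(s,\nu)\in\{0,1\}^n\times\{0,\dots,n\}$ that certifies $f_{(s_1,\dots,s_n)}+g(\nu,b)$ for all $i$, all labels and all $b\in\{0,\dots,n\}$.

\begin{lemma}[Sharing comparisons]\label{lem:plane}
Let $q$ be a prime, let $h$ be a positive integer with $2h\le q$, and let $M\ge q^2$. Let $P$ be a list of at most $q^2$ bits and $\nu$ a counter with range $M$. There is a dictionary of size
\[
O\big(q^2C(2q)+hqM\log q\big)
\]
that certifies $f_P$ and $f_P+h\,g(\nu,b)$ for all $s_i\in P$, all labels and all $b\in\{0,\dots,M\}$.
\end{lemma}

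Applying Lemma~\ref{lem:plane} recursively gives the exponent $\gamma$.

\begin{lemma}[Recursion]\label{lem:rec}
$C(n)=O\big(n^\gamma(\log 2n)^{O(1)}\big)$.
\end{lemma}

Theorem~\ref{th:lower} follows from Lemmas~\ref{lem:slack} and~\ref{lem:block}, and Theorem~\ref{th:upper} from Lemmas~\ref{lem:slack}, \ref{lem:plane} and~\ref{lem:rec}. Theorems~\ref{th:worst} and~\ref{th:card} follow from Lemmas~\ref{lem:ext} and~\ref{lem:slack} by short separate arguments.

\section{Conclusion}
We studied the smallest exact formulation of the optimistic LP for MNL-bandits with inventory constraints. Exploration bonuses raise its worst-case size from linear to quadratic, so the Compact LP is optimal up to a constant factor. With a cardinality constraint, no polynomial size is possible.

Our bounds do not match for comparable preferences. For equal preferences, the best exponent lies between $3/2$ and $(1+\sqrt5)/2$. For preferences with polylogarithmic bit length, the range $R$ at which the exponent reaches $2$ lies between $N^{1/4-o(1)}$ and $N^{1/3}$. We leave both gaps open. The subquadratic construction is asymptotic, and we do not claim that it is faster on catalogs of practical size.

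\appendix
\section{Some Known Facts}
Extension complexity does not increase when we pass to a face or an affine image. We also use the following three results.

\begin{lemma}[\citealp{yannakakis}]\label{lem:yan}
Let $p_S$ be finitely many points of a polyhedron $\mathcal P$, and let $\ell_x$ be finitely many affine functions, each with minimum $0$ over $\mathcal P$. The matrix $(\ell_x(p_S))_{x,S}$ has nonnegative rank at most $\xc(\mathcal P)$.
\end{lemma}

Indeed, by LP duality each $\ell_x$ is, on an extension of $\mathcal P$, a nonnegative combination of the slacks of its inequalities. It remains to evaluate these slacks at a preimage of each $p_S$.

\begin{lemma}[\citealp{aks,goemans}]\label{lem:sort}
For a list $Y$ of $n$ bits, there is a dictionary of size $O(n\log(n+1))$ that certifies $\mu_Y(H)$ for every sublist $H$.
\end{lemma}

We recall the argument. There is a sorting network on $n$ wires with $O(n\log(n+1))$ comparators. Run it on $Y$ and on the indicator vector of $H$. The inner product of the two vectors starts at $\nu_H$ and ends at $\min\{\nu_Y,|H|\}$. A comparator whose inputs in the first run are $z,z'$ increases it by $0$, $z(1-z')$ or $z'(1-z)$, and which of these applies depends only on $H$. The last two functions, over all comparators, form the dictionary.

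\begin{lemma}[\citealp{goos}, Theorem~1 and the remark after it]\label{lem:gjw}
There is an infinite family of $n$-node graphs of bounded degree whose independent set polytopes have extension complexity $2^{\Omega(n/\log n)}$.
\end{lemma}

\section{Proofs of the Lemmas}
\subsection{Proof of Lemma~\ref{lem:ext}}
Take a formulation $(Q,\hat u,\hat w)$ and put $\mathcal P'=\{(\hat u(\xi),\hat w(\xi)):\xi\in Q\}+\mathcal C$. Let $K=N$, let $a$ be the identity matrix, and fix $c>0$. The values of \eqref{eq:ucb} and \eqref{eq:form} are the maxima of $r\cdot u$ over the slices
\[
\{u:(u,c)\in\mathcal P\}\qquad\text{and}\qquad\{u:(u,c)\in\mathcal P'\}.
\]
These maxima are finite and equal for all $r\ge0$. Both slices are closed, convex and closed under decreasing a coordinate, so they coincide.

A point $(u,c)$ belongs to $\mathcal P$ if and only if $(u,c+\lambda\mathbf 1)$ does for all $\lambda>0$, and the same is true of $\mathcal P'$. Hence the slices coincide for all $c\ge0$. For $i\in S$ we have $\varphi(i,S\mid v)\ge1/(2NR^2)\ge\varepsilon_i$, so $w\ge0$ on $\mathcal P$. Therefore
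\[
\mathcal P=\{(u,w):\ \exists\,\xi\in Q\text{ with }u\le\hat u(\xi),\ w\ge\hat w(\xi),\ w\ge0\}.
\]
This description has $3N$ more inequalities than $Q$. \qed

\subsection{Proof of Lemma~\ref{lem:slack}}
Put $x_0(S)=1/(1+v(S))$ and $x_j(S)=s_jx_0(S)$, and define the linear functions
\[
D_{i,B}(x)=(1+v_i+v(B))\,x_i+\sum_{j\notin B\cup\{i\}}v_jx_j .
\]
Checking the cases $i\in S$ and $i\notin S$ gives
\begin{equation}\label{eq:Fbar}
\bar F(i,B;S):=x_0(S)F(i,B;S)=D_{i,B}(x(S))-s_i .
\end{equation}

\textbf{Part (a).} Write $F(i,B;S)=\alpha(i,B)\cdot\beta(S)$ with vectors in $\mathbb R^m_{\ge0}$, where $m=\rk(F)$. Let $Q$ be the set of $(x_0,x,e,\psi)$ that satisfy
\[
0\le x_j\le x_0\ \ \forall j,\qquad \psi\ge0,\qquad x_0+\sum_jv_jx_j=1,\qquad
D_{i,B}(x)-e_i=\alpha(i,B)\cdot\psi\ \ \forall(i,B).
\]
There are $m+2N$ inequalities, and at most $m+2N+1$ of the equations are linearly independent. Set $\hat u_i=v_ix_i+\varepsilon_ie_i$ and $\hat w_i=v_ix_i-\varepsilon_ie_i$.

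By \eqref{eq:Fbar}, the point $(x_0(S),x(S),s,x_0(S)\beta(S))$ lies in $Q$, and it maps to $(u(S),w(S))$. By convexity, the value of \eqref{eq:form} is at least that of \eqref{eq:ucb}.

Conversely, take a point of $Q$ and let $S_\lambda=\{j:x_j>\lambda\}$. Define
\[
y(S)=(1+v(S))\int_0^{x_0}\mathbb I[S_\lambda=S]\,d\lambda .
\]
The total mass is $x_0+\sum_jv_jx_j=1$. Under $y$, product $i$ is purchased with probability $v_ix_i$ and displayed with probability $x_i+\sum_jv_j\min\{x_i,x_j\}$. The latter equals $D_{i,B}(x)$ for $B=\{j\ne i:x_j\ge x_i\}$, so it is at least $e_i$. Thus $\sum_Sy(S)u(S)\ge\hat u$ and $\sum_Sy(S)w(S)\le\hat w$. Since $r,a\ge0$, the two values are equal.

\textbf{Part (b).} Let $m=\xc(\mathcal P)$. By Lemma~\ref{lem:ext}, it suffices to show that $\ark(F)\le m$, and we may assume $m\le N^2$. Put $\delta=(3NR)^{-8}$ and $\Lambda=3NR^2$. The nonzero entries of $\bar F$ lie in $[1/\Lambda,NR]$. Consider
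\[
\ell_{i,B}(u,w)=D_{i,B}\big((w_j/v_j)_j\big)-\frac{u_i-w_i}{2\varepsilon_i}.
\]
This linear function is nonnegative on $\mathcal C$, so its minimum over $\mathcal P$ is attained at some $(u(S),w(S))$. Moreover,
\[
0\le\bar F(i,B;S)-\ell_{i,B}(u(S),w(S))=D_{i,B}\big((\varepsilon_js_j/v_j)_j\big)\le\big(R(1+NR)+N\big)\delta\le\Lambda\delta .
\]
Since $\bar F\ge0$ and $\bar F(i,B;\varnothing)=0$, the minimum lies in $[-\Lambda\delta,0]$. Subtract it from $\ell_{i,B}$ and apply Lemma~\ref{lem:yan}. We obtain a matrix $F'=\sum_{k=1}^m\alpha_k\beta_k^{\mathsf T}$ with nonnegative factors and $|F'-\bar F|\le\Lambda\delta$ entrywise.

The entries of $F'$ are at most $\Lambda$. After rescaling each pair $\alpha_k,\beta_k$, we may assume that all their entries are at most $\sqrt\Lambda$. Replace by zero those that are at most $\sqrt{\Lambda\delta}$, and let $F''$ be the resulting sum. Every surviving product exceeds $\Lambda\delta$, so $F''$ vanishes wherever $\bar F$ does. Also,
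\[
|F''-\bar F|\le\Lambda\delta+m\Lambda\sqrt\delta\le2N^2\Lambda\sqrt\delta\le\frac1{3\Lambda}.
\]
Hence $\frac23\bar F\le F''\le\frac43\bar F$. Multiplying column $S$ of $F''$ by $\frac34(1+v(S))$ gives a matrix between $F/2$ and $F$ of nonnegative rank at most $m$. \qed

\subsection{Proof of Lemma~\ref{lem:block}}
Since $F\ne0$, we may assume $nM>120$. Put $\eta=(nM)^{-1/3}$. Then $\eta<1/4$, $n\eta\ge1$ and $M\le\eta^{-3/2}$. Write $h_b=v(J_b)$. After scaling $v$ and renumbering the blocks, we have
\[
v_i\le\eta\quad(i\in I),\qquad h_1\ge\dots\ge h_M\ge1 .
\]
For $A\subseteq I$, $i\in I\setminus A$ and $1\le b\le M$, we write $A+i=A\cup\{i\}$. We denote by $(A,i,b)$ the row $(i,\,A\cup J_1\cup\dots\cup J_b)$, and by $(A,b)$ the column $A\cup J_1\cup\dots\cup J_{b-1}$. By \eqref{eq:F}, row $(A,i,b)$ has the following entries.
\begin{enumerate}
\item[(E1)] In column $(A',b')$ with $A'\subseteq A$ and $b'\le b$, the entry is $0$.
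\item[(E2)] In column $(A+i,b')$, the entry is $h_b$ if $b'=b$ and $0$ if $b'>b$.
\item[(E3)] In column $(A+j,b')$ with $j\in I\setminus(A+i)$, the entry is $v_j+\sum_{b<l<b'}h_l$. This is at most $Mh_b$, and it is at most $\eta$ if $b'\le b$.
\end{enumerate}

Let $F/2\le\sum_{k=1}^m\alpha_k\beta_k^{\mathsf T}\le F$ with nonnegative factors. Define the \emph{shares}
\[
\pi_k(A,i,b)=\frac{\alpha_k(A,i,b)\,\beta_k(A+i,b)}{h_b},
\qquad\text{so that}\qquad \frac12\le\sum_k\pi_k(A,i,b)\le1 .
\]
By the zeros in (E2), for given $k,A,i$ at most one $b$ has a positive share.

\textbf{First, we choose $A$.} Let $\tau_k(A)$ be the least $b$ such that $\beta_k(A',b)>0$ for some $A'\subseteq A$, or $M+1$ if there is none. This function does not increase as $A$ grows. By its definition and (E1),
\begin{equation}\label{eq:pivot}
\pi_k(A,i,b)>0\quad\Longrightarrow\quad\tau_k(A+i)\le b<\tau_k(A).
\end{equation}
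Put $\Delta_k(A)=\sum_{i\in I\setminus A}\big(\tau_k(A)-\tau_k(A+i)\big)$. Order $I$ uniformly at random, and let $A_t$ be the set of the first $t$ elements. Given $A_t$, the next element is uniform on $I\setminus A_t$. Hence
\[
\sum_{t=0}^{n-1}\mathbb E\,\Delta_k(A_t)\le2n\sum_{t=0}^{n-1}\mathbb E\big[\tau_k(A_t)-\tau_k(A_{t+1})\big]\le2nM .
\]
So there is a set $A$ with $|A|<n$ and $\sum_k\Delta_k(A)\le2Mm$. We fix it and abbreviate $\pi_k(A,i,b)$, $\alpha_k(A,i,b)$ and $\beta_k(A+i,b)$ to $\pi_k(i,b)$, $\alpha_k(i,b)$ and $\beta_k(i,b)$.

The sum of the shares over all $k,i,b$ is at least $nM/2$. We call a share \emph{large} if it exceeds $3\eta$. A positive share that is not large is \emph{far} if $\tau_k(A)-b>M\eta$, and \emph{near} otherwise.

\textbf{Then, we bound the large shares.} Fix $k$, and let its large shares be at $e_l=(i_l,b_l)$ for $l=1,\dots,t$, with $t\ge1$ and $b_1\le\dots\le b_t$. The products $i_l$ are distinct. By (E3), or by (E2) if $t=1$,
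\[
\prod_{l=1}^t\alpha_k(e_l)\beta_k(e_l)
=\alpha_k(e_1)\beta_k(e_t)\prod_{l=1}^{t-1}\alpha_k(e_{l+1})\beta_k(e_l)
\le Mh_{b_1}\eta^{t-1}.
\]
Dividing by $\eta^t\prod_lh_{b_l}$ gives $\prod_l(\pi_k(e_l)/\eta)\le M/\eta\le\eta^{-5/2}$. The function $(\ln x)/x$ decreases on $[3,1/\eta]$, so $\ln(\pi/\eta)\ge\pi\ln(1/\eta)$ for $3\eta<\pi\le1$. It follows that $\sum_l\pi_k(e_l)\le5/2$. Over all $k$, the large shares sum to at most $5m/2$.

\textbf{Next, we bound the far shares.} By \eqref{eq:pivot}, a far share at $(i,b)$ implies $\tau_k(A)-\tau_k(A+i)>M\eta$. So term $k$ has at most $\Delta_k(A)/(M\eta)$ far shares. Over all $k$, they sum to at most $3\eta\cdot2Mm/(M\eta)=6m$.

\textbf{Finally, we bound the near shares.} For $i\ne j$, the Cauchy--Schwarz inequality and (E3) give
\[
\sum_k\sqrt{\pi_k(i,b)\pi_k(j,b)}
\le\frac1{h_b}\Big(\sum_k\alpha_k(i,b)\beta_k(j,b)\Big)^{1/2}\Big(\sum_k\alpha_k(j,b)\beta_k(i,b)\Big)^{1/2}\le\eta .
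\]
Therefore $X_{k,b}=\sum_i\sqrt{\pi_k(i,b)}$ satisfies $\sum_{k,b}X_{k,b}^2\le M(2n+4n^2\eta)\le6Mn^2\eta$. A near share has $1\le\tau_k(A)-b\le M\eta$, so at most $mM\eta$ pairs $(k,b)$ carry near shares. Each such pair contributes at most $\sqrt{3\eta}\,X_{k,b}$. By Cauchy--Schwarz again, the near shares sum to at most
\[
\sqrt{3\eta}\cdot\sqrt{mM\eta}\cdot\sqrt{6Mn^2\eta}=\sqrt{18\,mnM}.
\]

Adding the three bounds, we get $nM/2\le8.5\,m+\sqrt{18\,mnM}$. If $m<nM/120$, the right side is less than $0.46\,nM$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:plane}}
A certificate remains valid when we substitute arbitrary bits and counters for its variables. A bit that is identically zero and labelled low has $\inv=0$. So for any list $U$ of at most $2q$ bits and any counter $\nu'$ with range $2q$, a dictionary of size $C(2q)$ certifies $f_U+g(\nu',b')$ for all $s_i\in U$, all labels and all $b'\in\{0,\dots,2q\}$. The case $\nu'=b'=0$ gives $f_U$.

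\textbf{Lines.} Pad $P$ with zero bits and identify it with the affine plane $\mathbb F_q^2$. The plane has $q^2+q$ lines in $q+1$ directions. Every point other than $s_i$ lies on exactly one line through $s_i$, so
\begin{equation}\label{eq:lines}
f_P=\sum_{\text{lines }U\ni s_i}f_U .
\end{equation}
Let $t=\lfloor q/(2h)\rfloor\ge q/(4h)$. To each residue $p\in\{0,\dots,t-1\}$ we assign $2h$ directions, using no direction twice. A line is assigned to $p$ if its direction is.

\textbf{Thresholds.} Let $\sigma=\lceil M/(t(q-1))\rceil$. Define the bits $z_l=\mathbb I[\nu>l]$ for $0\le l<t((q-1)\sigma+1)$. Given $b$, label $z_l$ high if $l<b$ and low otherwise. Then
\begin{equation}\label{eq:therm}
g(\nu,b)=\sum_l\inv(z_l).
\end{equation}
Cut the indices into consecutive \emph{windows} of length $t$, numbered $0,\dots,(q-1)\sigma$. Since $M\ge q^2$, their number is at most $M/t+q\le5hM/q$. In particular, $q\sigma=O(hM/q)$.

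The $q$ windows whose numbers are multiples of $\sigma$ are \emph{marked}, and the others are \emph{ordinary}. Let $Z_p$ be the list of the $q$ bits $z_l$ in marked windows with $l\equiv p\pmod t$. These bits are nonincreasing and the high ones come first, so the term $\mu$ in \eqref{eq:split} vanishes. Hence $f_{Z_p}=g(\nu_{Z_p},b_p)$, where $b_p$ is the number of high bits in $Z_p$.

For $l$ in an ordinary window, let $l^-<l<l^+$ be the nearest marked indices congruent to $l$ modulo $t$. Then $l^+-l^-=t\sigma$. Let $\zeta_l$ be the function of $\nu$ that has period $t\sigma$ and equals $z_l$ for $l^-<\nu\le l^+$. This bit depends only on $l$ modulo $t\sigma$, so each residue $p$ has at most $\sigma$ such bits. Put
\[
\Theta_{i,l}=s_i\,\zeta_l\,(1-z_{l^-})+(1-s_i)(1-\zeta_l)\,z_{l^+},\qquad
\Gamma_{i,l}=\begin{cases}(1-\zeta_l)(s_i-z_{l^+})&\text{if $z_l$ is high},\\
\zeta_l\,(z_{l^-}-s_i)&\text{if $z_l$ is low}.\end{cases}
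\]
The function $\Theta_{i,l}$ is nonnegative and does not depend on the labels. We have
\begin{equation}\label{eq:key}
\inv(z_l)=\Theta_{i,l}+\Gamma_{i,l},
\end{equation}
as the following table shows.
\[
\begin{array}{l|ccc}
&\nu\le l^-&l^-<\nu\le l^+&\nu>l^+\\\hline
\Theta_{i,l}&s_i\zeta_l&0&(1-s_i)(1-\zeta_l)\\\hline
\Gamma_{i,l}\text{ (high)}&s_i(1-\zeta_l)&s_i(1-z_l)&-(1-s_i)(1-\zeta_l)\\
\inv(z_l)\text{ (high)}&s_i&s_i(1-z_l)&0\\\hline
\Gamma_{i,l}\text{ (low)}&-s_i\zeta_l&(1-s_i)z_l&(1-s_i)\zeta_l\\
\inv(z_l)\text{ (low)}&0&(1-s_i)z_l&1-s_i
\end{array}
\]

\textbf{The dictionary.} It has three parts.
\begin{enumerate}
\item[(D1)] For each $s_i\in P$ and each ordinary window $E$, we include the functions $s_i\sum_{l\in E}(1-z_l)$, $(1-s_i)\sum_{l\in E}z_l$ and $\sum_{l\in E}\Theta_{i,l}$. There are $O(hqM)$ of them.
\item[(D2)] For each line $U$, we include a dictionary for $f_U$. If $U$ is assigned to $p$, let $Y$ be the list of $2q$ bits formed by $U$ and $Z_p$. We then also include dictionaries for $f_U+g(\nu_{Z_p},\cdot)$ and $f_U+g(\nu_Y,\cdot)$. The total size is $O(q^2C(2q))$.
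\item[(D3)] For each line $U$ assigned to $p$, we take the dictionary of Lemma~\ref{lem:sort} for $Y$. We include the products of its members with $\zeta_l$ and with $1-\zeta_l$, for all ordinary $l\equiv p\pmod t$. The total size is $O(q^2\cdot q\log q\cdot\sigma)=O(hqM\log q)$.
\end{enumerate}

\textbf{The certificates.} Part (D2) certifies $f_P$ by \eqref{eq:lines}. Now fix $s_i$, the labels and $b$. Let $\mathcal U_p$ be the set of the $2h$ lines through $s_i$ assigned to $p$. By \eqref{eq:lines} and \eqref{eq:therm},
\begin{equation}\label{eq:dec}
f_P+h\,g(\nu,b)=\sum_{\substack{U\ni s_i\\\text{unassigned}}}f_U
+\frac12\sum_{p}\sum_{U\in\mathcal U_p}\big(2f_U+f_{Z_p}\big)
+h\sum_{E\text{ ordinary}}\ \sum_{l\in E}\inv(z_l).
\end{equation}
Part (D2) certifies the first two sums, and (D1) certifies every ordinary window whose bits all have the same label. At most one window contains both labels. If no ordinary window does, we are done.

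Otherwise, let $E$ be that window, and apply \eqref{eq:key} to its bits. The sum of the functions $\Theta_{i,l}$ belongs to (D1). The window has one index $l$ for each residue $p$, and we divide $h\Gamma_{i,l}$ equally among the $2h$ lines of $\mathcal U_p$ in \eqref{eq:dec}. It remains to certify, for each $U\in\mathcal U_p$, the function
\[
G=2f_U+f_{Z_p}+\Gamma_{i,l}=f_U+f_Y+\Gamma_{i,l}.
\]
Since $E$ contains both labels, $z_{l^-}$ is high and $z_{l^+}$ is low. Both belong to $Y$. Let $H$ consist of the high bits of $Y$ other than $s_i$.

If $z_l$ is high, let $H_1=H\cup\{s_i\}$ and $H_2=H\cup\{z_{l^+}\}$. These lists have the same length, so $s_i-z_{l^+}=\mu_Y(H_2)-\mu_Y(H_1)$. Applying \eqref{eq:split} with $H_1$ gives
\[
G=\big[f_U+g(\nu_Y,|H|+1)\big]+\zeta_l\,\mu_Y(H_1)+(1-\zeta_l)\,\mu_Y(H_2).
\]
If $z_l$ is low, let $H_3=(H\setminus\{z_{l^-}\})\cup\{s_i\}$. Then $z_{l^-}-s_i=\mu_Y(H_3)-\mu_Y(H)$. Applying \eqref{eq:split} with $H$ gives
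\[
G=\big[f_U+g(\nu_Y,|H|)\big]+(1-\zeta_l)\,\mu_Y(H)+\zeta_l\,\mu_Y(H_3).
\]
In both cases, (D2) certifies the bracket and (D3) certifies the other two terms. \qed

\subsection{Proof of Lemma~\ref{lem:rec}}
Each $C(n)$ is finite, so we may assume that $n$ is large. By Bertrand's postulate, there is a prime $q\in[n^{2-\gamma},2n^{2-\gamma}]$. Since $0<2-\gamma<1/2$, we have $4\le q$ and $2q\le\sqrt n$.

Partition the $n$ bits into at most $2n/q^2$ groups of size at most $q^2$. Let $P$ be the group of $s_i$, let $X$ be the list of bits outside $P$, and let $H$ consist of the high bits of $X$. By \eqref{eq:split},
\[
f_P+f_X+g(\nu,b)=\mu_X(H)+\tfrac12\big[f_P+2g(\nu_X,|H|)\big]+\tfrac12\big[f_P+2g(\nu,b)\big].
\]
For each group, apply Lemma~\ref{lem:sort} once and Lemma~\ref{lem:plane} twice, with $h=2$ and $M=n$. This gives
\[
C(n)=O\Big(n\,C(2q)+\frac{n^2\log n}{q}\Big).
\]
Because $\gamma(2-\gamma)=\gamma-1$, we have $n(2q)^\gamma=O(n^\gamma)$. So $\bar C(n)=C(n)/n^\gamma$ satisfies $\bar C(n)\le c_0(\bar C(2q)+\log n)$ for an absolute constant $c_0\ge2$. Since $2q\le\sqrt n$, the recursion ends after $O(\log\log n)$ steps. Hence $\bar C(n)\le c_0^{O(\log\log n)}\log n=(\log n)^{O(1)}$. \qed

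\section{Proofs of the Theorems}
\subsection{Proof of Theorem~\ref{th:lower}}
Let $M=\lfloor\min\{n,\kappa^{3/4}\sqrt n\}\rfloor\ge1$, and let $I$ be the set of the $2n$ products with the smallest preferences. Since $M\lceil n/M\rceil\le2n$, we can choose $M$ disjoint blocks $J_b$ of size $\lceil n/M\rceil$ among the $2n$ products with the largest preferences. For $i\in I$, we have $v(J_b)/v_i\ge\kappa n/M$. This is at least $(nM)^{1/3}$, because $M^4\le\kappa^3n^2$. The theorem now follows from Lemma~\ref{lem:block} and Lemma~\ref{lem:slack}(b). \qed

\subsection{Proof of Theorem~\ref{th:worst}}
The upper bound follows from Lemma~\ref{lem:slack}(a) and $\rk(F)\le N(N-1)$.

For the lower bound, associate with each pair $e=(j,i)$, $j<i$, the row $x_e=(i,\{1,\dots,j\})$ and the column $S_e=\{1,\dots,j-1\}\cup\{i\}$. Then $F(x_e;S_e)=v_j$. We claim that distinct pairs $e=(j,i)$ and $e'=(j',i')$ satisfy
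\begin{equation}\label{eq:cross}
F(x_e;S_{e'})\,F(x_{e'};S_e)\le N^{-4}v_jv_{j'}.
\end{equation}
By symmetry, assume $j\le j'$. If $i=i'$, then $j<j'$ and $F(x_e;S_{e'})=0$. If $i\le j'$, then $F(x_{e'};S_e)=0$. In the remaining case, $i\ne i'$ and $i>j'$. Then $F(x_{e'};S_e)=v_i\le N^{-4}v_{j'}$ and $F(x_e;S_{e'})\le\sum_{l>j}v_l\le v_j$. This proves \eqref{eq:cross}.

Let $F/2\le\sum_{k=1}^m\alpha_k\beta_k^{\mathsf T}\le F$ with nonnegative factors. For each pair $e=(j,i)$, consider the vector in $\mathbb R^m$ with coordinates $\sqrt{\alpha_k(x_e)\beta_k(S_e)/v_j}$. Its squared norm is at least $1/2$. By Cauchy--Schwarz and \eqref{eq:cross}, the vectors of two distinct pairs have inner product at most $N^{-2}$. Since $\binom N2N^{-2}<1/2$, their Gram matrix is strictly diagonally dominant. The vectors are therefore linearly independent, so $m\ge\binom N2$. Lemma~\ref{lem:slack}(b) completes the proof. \qed

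\subsection{Proof of Theorem~\ref{th:upper}}
Let $h=\lceil2R^2\rceil$ and $q_0=h(N/h^2)^{2-\gamma}$. If $N/h^2$ is below a sufficiently large absolute constant, the claim follows from the bound $N^2+N$. Otherwise, a prime $q\in[q_0,2q_0]$ satisfies $2h\le q\le\sqrt N$. Partition the products into at most $2N/q^2$ groups of size at most $q^2$. We identify a set of products with the list of its bits $s_j$.

Let $v_{\min}=\min_jv_j$. Subtract the smallest of the given integers from all of them, and write the differences in binary. This gives sets $X_1,\dots,X_d$ and coefficients $\lambda_k\ge0$ with
\[
\frac{v_j}{v_{\min}}=1+\sum_{k=1}^d\lambda_k\,\mathbb I[j\in X_k].
\]
We take $\lambda_k=0$ if $X_k$ is empty. The nonzero coefficients are proportional to distinct powers of two, and each is at most $R^2-1$. So their sum is at most $2(R^2-1)$.

Consider a row $(i,B)$, and let $P$ be the group of $i$. Put $X_0=\mathcal N\setminus P$ and $\lambda_0=1$, so that $\sum_{k=0}^d\lambda_k\le h$. By \eqref{eq:F} and \eqref{eq:split},
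\begin{align*}
\frac{F(i,B;\cdot)}{v_{\min}}=f_P+\sum_{k=0}^d\lambda_kf_{X_k}
={}&\Big(1-\sum_{k=0}^d\frac{\lambda_k}h\Big)f_P+\sum_{k=0}^d\lambda_k\,\mu_{X_k}(B\cap X_k)\\
&+\sum_{k=0}^d\frac{\lambda_k}h\Big[f_P+h\,g(\nu_{X_k},|B\cap X_k|)\Big].
\end{align*}
Apply Lemmas~\ref{lem:sort} and~\ref{lem:plane}, with $M=N$, for each group and each $k$. By Lemma~\ref{lem:rec},
\[
\rk(F)=O\Big(d\,\big(Nq^\gamma+hN^2/q\big)(\log N)^{O(1)}\Big).
\]
Our choice of $q$ gives $Nq^\gamma=O(N^\gamma h^{2-\gamma})$ and $hN^2/q\le N^\gamma h^{2(2-\gamma)}$. Since $h\le3R^2$, both are $O(N^2(R^4/N)^{2-\gamma})$. Lemma~\ref{lem:slack}(a) completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:card}}
Let $(V,E)$ be a graph from Lemma~\ref{lem:gjw}, with its edges numbered $1,\dots,|E|$. Create one product for each node, one for each edge, and $|V|+|E|$ dummy products. Then $N=2(|V|+|E|)=\Theta(|V|)$.

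Give edge $e$ the integer $\theta_e=4^e$. Give each node the sum of the integers of its edges, and give each dummy $0$. Let $\theta^*=\sum_e4^e$. By uniqueness of expansions in base four, $\sum_{j\in S}\theta_j=\theta^*$ holds if and only if, for every edge, $S$ contains exactly one of the edge and its two ends. Call $S$ \emph{exact} if this holds and $|S|=N/2$. The nodes of an exact assortment form an independent set. Conversely, every independent set arises in this way: add the edges that it does not meet, and then enough dummies.

Set $v_j=1+\lambda\theta_j$, with $\lambda>0$ small enough that $v\in[1,R]^N$. Define the affine functions
\[
\hat s_j(u,w)=\frac{u_j-w_j}{2\varepsilon_j},\qquad \hat x_0(u,w)=1-\sum_j\frac{u_j+w_j}2 .
\]
At $(u(S),w(S))$ they equal $s_j$ and $1/(1+v(S))$. The inequality $\sum_j\hat s_j\le N/2$ is valid on $\mathcal P$, and its left side strictly decreases along every nonzero direction in $\mathcal C$. It therefore defines the face $\mathcal P_1=\conv\{(u(S),w(S)):|S|=N/2\}$.

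Let $W=1+N/2+\lambda\theta^*$. At $(u(S),w(S))$, we have
\[
1+\sum_jv_j\hat s_j+W^2\hat x_0-2W=\frac{(1+v(S)-W)^2}{1+v(S)}\ge0 .
\]
When $|S|=N/2$, equality holds if and only if $S$ is exact. So the convex hull of the points of exact assortments is a face of $\mathcal P_1$. The map $(\hat s_j)_{j\in V}$ sends this face onto the independent set polytope of the graph. Hence $\xc(\mathcal P)\ge2^{\Omega(N/\log N)}$, and Lemma~\ref{lem:ext} completes the proof. \qed

\end{document}
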